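# Almost Sure Convergence of Exp3 to Pure Nash Equilibria in Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game with bandit feedback, each player observes only its own reward. For supermodular games, the standard model of strategic complementarities, existing theory shows that Exp3 eventually discards iteratively dominated actions. With several equilibria, this leaves open whether play converges at all. We prove that in every finite strictly supermodular game without payoff ties, the last iterate of independent Exp3 learners converges almost surely to a pure Nash equilibrium, and that every pure equilibrium is reached with positive probability. The numbers of players and actions are arbitrary, and the admissible exploration rates include one with regret $\tilde O(\sqrt T)$. The proof first shows that a nonconvergent approximate best-response path repels every path that starts slightly above it. We then construct a coupling showing that the sampling noise of Exp3 supplies the required displacement.

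## 1. Introduction

Exp3 (Auer et al., 2002) is the basic no-regret algorithm for adversarial bandits, and a common model of agents that set prices or efforts without knowing their environment. When several such agents interact, their reward estimates form a coupled stochastic system. Regret bounds constrain the time averages of this system, but they do not imply convergence of play.

### 1.1. Motivations

**Bandit learning with complementarities.** In a supermodular game, a higher action by one player makes higher actions more attractive to the others. Such games have pure Nash equilibria (NEs), and adaptive learners eventually play between the smallest and the largest of them (Milgrom and Roberts, 1990, 1991). However, this interval may contain every profile, as it does in a coordination game. We therefore ask two questions:

- Does Exp3 converge when there are several NEs and no potential function?
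- If so, which NEs can be its limit?

**The role of sampling noise.** Suppose that two players with two actions each receive $1$ when they match and $1/2$ otherwise. Exponential weights with exact expected payoffs, started from the uniform profile, stays there forever. A proof of convergence to pure NEs must therefore use the randomness of the algorithm. This randomness is uneven: the variance of an estimate is inversely proportional to the probability of its action. Moreover, importance weighting destroys the order preservation on which the theory of supermodular games rests.

### 1.2. Main Results

The precise assumptions appear in Section 2.

1. **Global convergence.** Exp3 converges almost surely to a pure NE, and every pure NE is the limit with positive probability (Theorem 3.1).
2. **Asymptotic rate.** Apart from forced exploration, the probability of deviating from the limit eventually decays like $e^{-c\sqrt t}$ (Corollary 3.2).
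3. **Instability of nonconvergent paths.** An ordered displacement of size proportional to $\varepsilon$ from a nonconvergent $\varepsilon$-best-response path grows to a size independent of $\varepsilon$ (Theorem 3.4).
4. **Ordered coupling.** Exp3 can be displaced by that amount at a bounded cost in relative entropy (Theorem 3.5).

### 1.3. Related Work

#### 1.3.1. Learning in Supermodular Games

Fictitious play converges in nondegenerate two-player supermodular games with diminishing returns (Krishna, 1992; Berger, 2008). Berger (2009) discusses the general case. Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) prove convergence of stochastic fictitious play in supermodular games. Their players observe the opponents' actions and use a fixed perturbation, so the limits are perturbed equilibria. Our players observe only their own rewards, have no regret, and reach exact NEs.

#### 1.3.2. Bandit Learning in Games

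Global convergence of no-regret bandit algorithms is known for potential games (Héliou et al., 2017) and strictly monotone games (Bravo et al., 2018). Giannou et al. (2021) show that strict NEs are the locally stable outcomes of regularized learning. Marden et al. (2009) design payoff-based search rules for weakly acyclic games, without regret guarantees.

The closest work is that of Bichler et al. (2024). They prove that mean-based algorithms, including Exp3, converge to the set of correlated rationalizable actions, and they apply this to price competition. That set contains the support of every NE. To our knowledge, global convergence of Exp3 in general supermodular games with several NEs has not been established before.

#### 1.3.3. Monotone Systems and Couplings

Our proof adapts three established ideas. Comparing a trajectory with time shifts of another is used in the theory of monotone flows (Hirsch, 1988) and resembles the sliding method of Berestycki and Nirenberg (1991). Excluding unstable behavior through a uniform chance of escape goes back to Pemantle (1990), and Benaïm and Faure (2012) apply it to cooperative systems. Steering one copy of a process by feedback, and paying with a change of measure, is the asymptotic coupling method (Hairer, 2002). Here the state is unbounded and the noise variance diverges, so we prove the required statements directly.

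### 1.4. Notation

There are $m\ge2$ players. Player $i$ has actions $A_i=\{0,\dots,n_i\}$, where $n_i\ge1$, and a payoff $u_i:A\to(0,1]$, where $A=\prod_iA_i$. Payoffs extend multilinearly to mixed profiles. A profile $a$ is a pure NE if $u_i(a)\ge u_i(k,a_{-i})$ for all $i$ and $k$.

A *score vector* is a family $y=(y_i(k))_{i,k}$. Its adjacent differences are
$$(Dy)_{i,k}=y_i(k)-y_i(k-1),\qquad 1\le k\le n_i.$$
Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm. We write $d$ for total variation distance and $e_a$ for the point mass at $a$. The positive constants $c$ and $C$ may change between lines. They depend only on the game and on the initial learning rate $\eta_1$.

### 1.5. Outline of the Paper

Section 2 describes the games and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 lists the remaining questions.

## 2. A Bandit Learning Model for Supermodular Games

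### 2.1. The Class of Games

**Assumption 2.1.** There is $\mu\in(0,1]$ such that the following hold for every player $i$.

1. *Strict supermodularity.* If $b,b'\in A_{-i}$, $b'\ge b$ and $b'\ne b$, then for $1\le k\le n_i$,
$$u_i(k,b')-u_i(k-1,b')\ge u_i(k,b)-u_i(k-1,b)+\mu.$$
2. *No ties.* If $k\ne l$, then $|u_i(k,b)-u_i(l,b)|\ge\mu$ for all $b\in A_{-i}$.

Since the game is finite, these conditions only require the corresponding strict inequalities. Positivity of payoffs can be arranged by an affine rescaling.

**Example 2.2 (Price competition).** Firm $i$ chooses a price $\pi_i$ from a finite grid and earns
$$(\pi_i-c_i)\Big(\alpha_i-\beta_i\pi_i+\sum_{j\ne i}\beta_{ij}\pi_j\Big),\qquad \beta_{ij}>0.$$
This game is strictly supermodular. It has no ties if each $\alpha_i$ avoids finitely many values. Symmetry is not required.

### 2.2. The Exp3 Dynamics

For a score vector $y$, define the mixed profiles $q_t(y)$ and $p_t(y)$ by
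$$q_{i,t}(y)(k)=\frac{e^{\eta_ty_i(k)}}{\sum_le^{\eta_ty_i(l)}},\qquad p_{i,t}(y)(k)=(1-\gamma_t)\,q_{i,t}(y)(k)+\frac{\gamma_t}{|A_i|}.$$
Both depend on $y$ only through $Dy$.

Start from $Y_1=0$. In round $t$, the players independently draw $a_{i,t}\sim p_{i,t}(Y_t)$. A reward vector $r_t\in[0,1]^m$ is drawn from a law that depends only on $a_t$ and has mean $(u_i(a_t))_i$. Deterministic rewards are allowed. The update is
$$Y_{t+1}=Y_t+X_t,\qquad X_{i,t}(k)=\frac{r_{i,t}\,\mathbf 1\{a_{i,t}=k\}}{p_{i,t}(Y_t)(k)}.\tag{2.1}$$
We write $\mathbb P_{T,y}$ for the law of this Markov process started from $Y_T=y$.

**Assumption 2.3.** The learning rate is $\eta_t=\eta_1/\sqrt t$ with $\eta_1>0$. The exploration rate $\gamma_t\in(0,1]$ is defined for real $t\ge1$. For all large $t$, it is nonincreasing, $\sqrt t\,\gamma_t$ is nondecreasing, and
$$(\log t)^{20}/\sqrt t\le\gamma_t\le(\log t)^{-3}.$$

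This includes $\gamma_t=t^{-\alpha}$ for every $\alpha\in(0,1/2)$. The usual analysis of Exp3 bounds its expected regret against a fixed action by $O(\sqrt T+\sum_{t\le T}\gamma_t)$. This is $\tilde O(\sqrt T)$ at the smallest admissible rate. We have not optimized the exponent $20$.

For a mixed profile $x$, let $U_t(x)_i(k)$ be the payoff of action $k$ when each opponent $j$ plays $(1-\gamma_t)x_j+\gamma_t\,\mathrm{Unif}(A_j)$. Put $F_t(y)=U_t(q_t(y))$. Writing $\mathbb E_t$ for expectation given the history before round $t$, we have
$$\mathbb E_tX_t=F_t(Y_t),\qquad 0\le X_t\le C/\gamma_t,\qquad \mathbb E_tX_{i,t}(k)^2\le C/\gamma_t.\tag{2.2}$$

## 3. Convergence Results and the Instability Mechanism

Assumptions 2.1 and 2.3 are in force from now on.

### 3.1. Convergence to a Pure NE

**Theorem 3.1 (Convergence).**

1. Almost surely, there is a pure NE $a^*$ such that $p_t(Y_t)\to e_{a^*}$.
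2. Every pure NE equals $a^*$ with positive probability.

**Corollary 3.2 (Asymptotic behavior).** Almost surely, for all large $t$,
$$q_{i,t}(Y_t)(k)\le e^{-\eta_1\mu\sqrt t/2}\qquad\text{for all }i\text{ and }k\ne a_i^*.$$
Moreover, the average reward of player $i$ converges to $u_i(a^*)$.

Both results are proved in Section 4.2. In Example 2.2, they show that the long-run prices and profits of Exp3 sellers are exactly those of a pure NE of the one-shot game.

### 3.2. Separation of Approximate Best-Response Paths

In logarithmic time, the normalized scores $Y_t/t$ stay close to a path of the following kind.

**Definition 3.3.** An *$\varepsilon$-path from $\tau_0$* consists of a locally absolutely continuous score vector $w(\tau)$ and a piecewise constant mixed profile $x(\tau)$, for $\tau\ge\tau_0$, such that
$$\dot w(\tau)=U_{e^\tau}(x(\tau))-w(\tau)\quad\text{a.e.},$$
and every $k$ in the support of $x_i(\tau)$ satisfies $w_i(\tau)(k)\ge\max_lw_i(\tau)(l)-\varepsilon$. The path *locks* at a pure NE $a$ if $x(\tau)=e_a$ for all large $\tau$.

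**Theorem 3.4 (Separation).** There are $K,c_*>0$ such that the following holds for all small $\varepsilon>0$ and all large $\tau_0$. Let $(w,x)$ and $(w',x')$ be $\varepsilon$-paths from $\tau_0$ with
$$\|w(\tau_0)\|,\ \|w'(\tau_0)\|\le3,\qquad D(w'-w)(\tau_0)\ge K\varepsilon.$$
If $(w,x)$ does not lock, then $D(w'-w)(\tau)\ge c_*$ for all large $\tau$.

The thresholds on $\varepsilon$ and $\tau_0$ are independent of each other. The proof is in Section 4.4.

### 3.3. An Ordered Coupling for Exp3

After round $T$, the normalized noise of Exp3 has size $O((T\gamma_T)^{-1/2})$. The next theorem produces a normalized displacement of any fixed multiple of this size.

**Theorem 3.5 (Coupling).** For every $K_0>0$ there is $\Lambda<\infty$ with the following property. For all large $T$ and all $\|y\|\le2T$, one can construct processes $Y,Y'$ with $Y_T=Y'_T=y$ such that:

1. $Y$ has law $\mathbb P_{T,y}$, and $\mathrm{KL}(\mathrm{Law}(Y')\,\|\,\mathbb P_{T,y})\le\Lambda$.
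2. Given the joint history before round $2T$, each process continues as Exp3.
3. With probability $1-o(1)$ as $T\to\infty$, uniformly in $y$,
$$\|Y_{2T}\|,\ \|Y'_{2T}\|\le4T,\qquad D(Y'_{2T}-Y_{2T})\ge K_0\sqrt{T/\gamma_T}.$$

The process $Y'$ is used only in the analysis. It is constructed in Section 4.3.

## 4. Technical Proofs

We begin with three elementary lemmas. We then derive convergence from Theorems 3.4 and 3.5, and finally prove these two theorems, which are independent of each other.

### 4.1. Preliminary Estimates

Let $\chi_{j,t}(y)=1-\max_kq_{j,t}(y)(k)$. This measures how much player $j$ mixes.

**Lemma 4.1 (Comparison).** Suppose that $\gamma_t\le1/2$.

1. If $x'_j$ stochastically dominates $x_j$ for every $j$, then
$$\frac\mu2\max_{j\ne i}d(x_j,x'_j)\le D\big(U_t(x')-U_t(x)\big)_{i,k}\le C\sum_{j\ne i}d(x_j,x'_j).$$
2. If $0\le g\le D(y'-y)_{j,k}\le g'$ for every $k$, then $q_{j,t}(y')$ stochastically dominates $q_{j,t}(y)$, and
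$$c\min\{1,\eta_tg\}\big(\chi_{j,t}(y)+\chi_{j,t}(y')\big)\le d\big(q_{j,t}(y),q_{j,t}(y')\big)\le C\eta_tg'.$$

*Proof.* For stochastically ordered laws on $A_j$, the difference of their means lies between $d$ and $n_jd$. Couple the opponents' actions, including exploration, so that $b'\ge b$. Then
$$\tfrac12\max_{j\ne i}d(x_j,x'_j)\le\mathbb P(b'\ne b)\le\sum_{j\ne i}n_j\,d(x_j,x'_j).$$
Point (1) follows from Assumption 2.1(1).

For point (2), let $f:A_j\to\mathbb R$. The derivative of its mean under $q=q_{j,t}(y)$ in a score direction $v$ is
$$\eta_t\sum_{k<l}q(k)q(l)\,\big(f(l)-f(k)\big)\big(v(l)-v(k)\big).$$
Integrating from $y$ to $y'$ gives dominance and, with $f(k)=k$, the upper bound.

For the lower bound, move from $y_j$ only to $y_j+v$, where $v(k)=k\min\{g,1/\eta_t\}$. The resulting law is still dominated by $q_{j,t}(y')$. Along this segment, probabilities change by bounded factors. Since $\sum_{k<l}q(k)q(l)\ge\chi_{j,t}(y)/|A_j|$, the mean increases by at least $c\min\{1,\eta_tg\}\chi_{j,t}(y)$. Moving from $y'_j$ to $y'_j-v$ gives the other term. ∎

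**Lemma 4.2 (Locking).** There are $W\ge1$ and $\sigma_0\in(0,1)$ such that, for small $\varepsilon$ and large $\tau_0$, every $\varepsilon$-path from $\tau_0$ has the following properties.

1. Let $a$ be a pure NE. If at some time $w_i(a_i)-w_i(k)>\varepsilon$ for all $i$ and $k\ne a_i$, then the path locks at $a$.
2. Let $\|w(\tau_0)\|\le3$. Suppose that there are a player $i$, an interval $I$ of length $W$, and monotone functions $b_j:I\to A_j$ such that
$$\int_I\big(1-x_j(\tau)(b_j(\tau))\big)\,d\tau\le\sigma_0\qquad\text{for all }j\ne i.$$
Then the path locks.

*Proof.* Put $\bar\gamma=\gamma_{e^{\tau_0}}$, and take $\varepsilon<\mu/2$. In (1), we have $x=e_a$ as long as all the margins exceed $\varepsilon$. During that time each margin $z$ satisfies $\dot z\ge\mu-2m\bar\gamma-z\ge\mu/2-z$. Hence none of them falls to $\varepsilon$.

For (2), note that $\|w\|\le3$ at all times. Choose $W_0\ge1$ and $\sigma_0$ so that $4e^{-W_0}+m\sigma_0+m\bar\gamma<\mu/4$ for large $\tau_0$. Set $W=3W_0(1+\sum_jn_j)$. By monotonicity, $(b_j)_{j\ne i}$ equals a constant profile $b$ on some interval $(s,s+3W_0)\subset I$.

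Variation of constants gives $\|w_i-u_i(\cdot,b)\|<\mu/4$ on $(s+W_0,s+3W_0)$. On this interval, player $i$ therefore plays its unique best response $a_i$ to $b$. Put $a=(a_i,b)$. The same estimate gives $\|w_j-u_j(\cdot,a_{-j})\|<\mu/4$ on $(s+2W_0,s+3W_0)$ for each $j\ne i$. Thus $j$ plays its unique best response to $a_{-j}$ there. Since $W_0>\sigma_0$, this response must be $b_j$. Hence $a$ is a pure NE, and (1) applies. ∎

**Lemma 4.3 (Approximation).** Let $M_t=\sum_{s<t}(X_s-F_s(Y_s))$. Then $M_t/t\to0$ almost surely.

Moreover, there is $C_0$ such that the following holds with $\varepsilon_T=C_0/\sqrt{T\gamma_T}$, for all large $T$ and every $y$. With $\mathbb P_{T,y}$-probability at least $3/4$, there is an $\varepsilon_T$-path from $\log T$ satisfying
$$w(\log T)=y/T,\qquad\|w(\log t)-Y_t/t\|\le\varepsilon_T\quad\text{for all integers }t\ge T.$$
If this path locks at $a$, then $p_t(Y_t)\to e_a$.

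*Proof.* We apply the Hájek–Rényi inequality for martingales, using (2.2) and $\gamma_t\ge\gamma_T\sqrt{T/t}$:
$$\mathbb P_{T,y}\Big(\sup_{t\ge T}\frac{\|M_t-M_T\|}t>\varepsilon\Big)\le\frac C{\varepsilon^2}\sum_{t\ge T}\frac1{t^2\gamma_t}\le\frac C{\varepsilon^2T\gamma_T}.$$
Since $T\gamma_T\to\infty$, the first assertion follows. Now take $\varepsilon=\varepsilon_T/5$, choose $C_0\ge5$ so that this probability is at most $1/4$, and work on the complementary event.

Let $\tilde x_{i,t}$ be $q_{i,t}(Y_t)$ conditioned on the actions whose scores are within $\varepsilon t$ of the maximum. The discarded mass is at most $Ce^{-\eta_1\varepsilon\sqrt t}\le1/T$, because $\varepsilon\sqrt t\ge(\log T)^{3/2}$. For real $t\ge T$, set
$$v(t)=y+\int_T^tU_s(\tilde x_{\lfloor s\rfloor})\,ds.$$
The integrand differs from $F_{\lfloor s\rfloor}(Y_{\lfloor s\rfloor})$ by at most $C/T$. Therefore $\|v(t)-Y_{\lfloor t\rfloor}\|\le\varepsilon t+Ct/T+1\le2\varepsilon t$. It follows that $w(\tau)=e^{-\tau}v(e^\tau)$ and $x(\tau)=\tilde x_{\lfloor e^\tau\rfloor}$ form a $5\varepsilon$-path with the stated properties.

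If the path locks at $a$, then $w_i\to u_i(\cdot,a_{-i})$. The score of $a_i$ in $Y_t$ eventually exceeds the others by $\mu t/2$. Since $t\eta_t\to\infty$ and $\gamma_t\to0$, we obtain $p_t(Y_t)\to e_a$. ∎

We will also use the standard inequality
$$Q(\mathcal B)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(\mathcal B))}.\tag{4.1}$$
When the relative entropy is bounded, it transfers events of probability $1-o(1)$ from $P$ to $Q$.

### 4.2. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* At a late time, the state of the process almost determines any given tail statistic. We show that nonconvergence would allow this statistic to be changed at a bounded cost in relative entropy.

**Step 1** (A nearly certain tail event). Define
$$\Psi(Y)=\limsup_{t\to\infty}\,(DY_t)_{1,1}/t.$$
By Lemma 4.3, $\limsup\|Y_t\|/t\le1$ almost surely, so $\Psi$ is finite. Suppose that point (1) fails. Then there is an interval $J$ of length $c_*/2$ such that the tail event
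$$\mathcal B=\{p_t(Y_t)\text{ does not converge to a pure NE}\}\cap\{\Psi(Y)\in J\}$$
has positive probability. By Lévy's zero–one law and the Markov property, $\mathbb P_{T,Y_T}(\mathcal B)\to1$ almost surely on $\mathcal B$. Hence there are deterministic states $y_T$ with $\|y_T\|\le2T$ for large $T$ and $\mathbb P_{T,y_T}(\mathcal B)\to1$.

**Step 2** (Proof of point (1)). Apply Theorem 3.5 from $y_T$ with $K_0=2KC_0$. By (4.1), both $Y$ and $Y'$ belong to $\mathcal B$ with probability $1-o(1)$.

Apply Lemma 4.3 to each process at time $2T$. With probability at least $1/2-o(1)$, both processes lie in $\mathcal B$, both approximating paths exist, and Theorem 3.5(3) holds. On this event the initial norms of the paths are at most $2$, and
$$D(w'-w)(\log 2T)\ge KC_0/\sqrt{T\gamma_T}\ge K\varepsilon_{2T}.$$
The path of $Y$ does not lock, since $Y\in\mathcal B$. Theorem 3.4 yields
$$\Psi(Y')\ge\Psi(Y)+c_*-4\varepsilon_{2T}.$$
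For large $T$, the two values cannot both lie in $J$. This is a contradiction.

**Step 3** (Proof of point (2)). Fix a pure NE $a$ and a large $T$. With positive probability, $a$ is played in all rounds before $T$, and each player $i$ collects a total reward of at least $u_i(a)T/2$. Then $Y_{i,T}(a_i)\ge u_i(a)T/2>\varepsilon_TT$, while its other scores are zero. By Lemmas 4.3 and 4.2(1), the process converges to $a$ with conditional probability at least $3/4$. ∎

*Proof of Corollary 3.2.* Theorem 3.1 gives $F_t(Y_t)_i\to u_i(\cdot,a^*_{-i})$. Since $M_t/t\to0$, the vector $Y_{i,t}/t$ has the same limit. The first assertion follows from Assumption 2.1(2). The second follows from the strong law for bounded martingale differences. ∎

### 4.3. Proof of Theorem 3.5

In this subsection, $t\in[T,2T]$ and $T$ is large. Write $\eta=\eta_T$, $\gamma=\gamma_T$ and $\ell=\log T$. The rates $\eta_t,\gamma_t$ are within a factor $\sqrt2$ of $\eta,\gamma$. Set
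$$L=4\ell/\eta,\qquad H=\lceil\ell^4/\eta\rceil,\qquad g_0=\sqrt{H/\gamma},\qquad\rho=\ell^6\sqrt{\eta/\gamma}.$$
Since $\gamma/\eta\ge c\ell^{20}$, we have
$$1\ll g_0\ll1/\eta\ll L\ll H\ll T,\qquad\rho\le C\ell^{-4},\qquad\eta^2Hg_0\le C\rho,\qquad\gamma g_0\ge c\ell^{12}.\tag{4.2}$$

The first lemma shows how to change the drift of one round by changing the law of the action profile.

**Lemma 4.4 (One controlled round).** There is $\delta_0\in(0,1/2)$ with the following property. Let $p=p_t(y)$, $p'=p_t(y')$, and let $\delta$ be a score vector with $\|\delta\|\le\delta_0$. An Exp3 increment $X$ from $y$ can be coupled with an increment $X'$ such that:

1. $D\,\mathbb EX'=D(F_t(y')+\delta)$.
2. The relative entropy of $X'$ with respect to an Exp3 increment from $y'$ is at most $C\sum_{i,k}p'_i(k)\delta_i(k)^2$.
3. We have $\mathbb E(X'_i(k)-X_i(k))^2\le C/\gamma$. If $\|\delta\|\le\zeta\le\delta_0$ and $|p'_j(l)/p_j(l)-1|\le\zeta$ for all $j,l$, the bound improves to $C\zeta/p_i(k)$.

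*Proof.* For a product distribution $\pi$, possibly without full support, define a linear map on pairs $(\varphi,z)\in\mathbb R^A\times\mathbb R^m$ by
$$\Phi_\pi(\varphi,z)=\Big(\sum_a\pi(a)\varphi(a),\ \Big(\sum_b\pi_{-i}(b)\varphi(k,b)u_i(k,b)-z_i\Big)_{i,k}\Big).$$

**Step 1** (Surjectivity). Suppose that $(v_0,v)$ annihilates the range. Then $\sum_kv_i(k)=0$ for each $i$, and
$$v_0\pi(a)+\sum_iv_i(a_i)\pi_{-i}(a_{-i})u_i(a)=0\qquad\text{for all }a.$$
If $\pi_i(k)=0$, taking $a_i=k$ and $a_{-i}$ in the support gives $v_i(k)=0$. For $a$ in the support, we obtain $v_0+\sum_iu_i(a)v_i(a_i)/\pi_i(a_i)=0$.

Suppose that $v\ne0$. Since payoffs are positive, choosing each $a_i$ to maximize $v_i$ on the support gives $v_0<0$. Choosing minimizers gives $v_0>0$. Thus $v=0$ and $v_0=0$, so $\Phi_\pi$ is onto. Its right inverse $\Phi_\pi^\top(\Phi_\pi\Phi_\pi^\top)^{-1}$ is continuous in $\pi$, and hence uniformly bounded by compactness.

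**Step 2** (The change of measure). Let $a_i^\circ$ maximize $p'_i$. For $k\ne a_i^\circ$, put
$$\varphi^0(k,a^\circ_{-i})=\frac{\delta_i(k)}{p'_{-i}(a^\circ_{-i})\,u_i(k,a^\circ_{-i})},$$
and put $\varphi^0=0$ elsewhere. Then $\Phi_{p'}(\varphi^0,0)$ agrees with $(0,\delta)$ in the coordinates $(i,k)$ with $k\ne a_i^\circ$. In the other coordinates, the error is at most $C\sum p'_i(k)|\delta_i(k)|$. Correcting this error by Step 1 and using Cauchy–Schwarz, we obtain $(\varphi,z)$ with
$$\Phi_{p'}(\varphi,z)=(0,\delta),\qquad\|\varphi\|\le C\|\delta\|,\qquad\mathbb E_{p'}\varphi^2\le C\sum_{i,k}p'_i(k)\delta_i(k)^2.$$
For small $\delta_0$, the measure $(1+\varphi)p'$ is a probability distribution. Draw $a'$ from it, draw the rewards as usual, and compute $X'$ by (2.1) with denominators $p'$. Point (1) holds because $D$ removes the constants $z_i$. Point (2) holds because relative entropy is at most $\chi^2$-divergence.

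**Step 3** (The coupling). Couple $a\sim p$ and $a'$ maximally, and use the same rewards when they agree. The first bound in (3) follows from the second moments of $X$ and $X'$.

Under the additional hypothesis, the two profile laws have ratio $1+O(\zeta)$. Hence the event that $a\ne a'$ and $k\in\{a_i,a'_i\}$ has probability at most $C\zeta p_i(k)$. On this event, $|X'_i(k)-X_i(k)|\le C/p_i(k)$. When $a=a'$, the difference is at most $C\zeta\mathbf 1\{a_i=k\}/p_i(k)$. These estimates give the improved bound. ∎

Call a trajectory *regular* if
$$\Big\|Y_t-Y_s-\sum_{r=s}^{t-1}F_r(Y_r)\Big\|\le\frac\mu8(t-s)+\frac1\eta\qquad\text{for all }T\le s\le t\le2T.\tag{4.3}$$
By (2.2), each coordinate $\xi$ of a centered increment satisfies $\mathbb E_te^{\pm c\gamma\xi}\le e^{c\gamma\mu/8}$ for a small constant $c$. Markov's inequality and a union bound show that (4.3) fails with probability at most $CT^2e^{-c\gamma/\eta}=o(1)$. A regular trajectory with $\|Y_T\|\le2T$ satisfies $\|Y_t\|\le4T$ on $[T,2T]$.

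The *leader* of a player is its action with the highest score, with ties broken by index. The player is *decided* if this score exceeds all its other scores by more than $L$. In that case $\chi_{i,t}\le CT^{-2}$.

**Lemma 4.5 (Intervals with little mixing).** There is $c_0\in(0,1/2)$ with the following property. Let $Y$ be regular with $\|Y_T\|\le2T$. Let $I\subset[T,2T)$ be an interval of at least $1/\eta$ rounds, and suppose that for some player $i$,
$$\sum_{t\in I}\sum_{j\ne i}\chi_{j,t}(Y_t)\le c_0/\eta.$$

1. Each player $j\ne i$ has a constant leader on $I$.
2. For $k\ne l$ and $R\ge L$, the rounds $t\in I$ with $|Y_{i,t}(k)-Y_{i,t}(l)|\le R$ lie in an interval of length at most $CR$.
3. At most $CL$ rounds of $I$ have an undecided player.

*Proof.* Regularity gives $\|\eta_sY_s-\eta_tY_t\|\le C$ whenever $|s-t|\le2/\eta$. Suppose that the leader of $j$ changes between two consecutive rounds of $I$. Then both leaders have $q$-probability at least $c$ during at least $1/\eta$ rounds of $I$. This is impossible for small $c_0$, which proves (1).

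Let $b$ be the profile of these leaders, and put $\Delta_t=Y_{i,t}(k)-Y_{i,t}(l)$. For $s<t$ in $I$,
$$\big|\Delta_t-\Delta_s-(t-s)\big(u_i(k,b)-u_i(l,b)\big)\big|\le(\mu/4+C\gamma)(t-s)+C/\eta.$$
As there are no ties, $|\Delta_t-\Delta_s|\ge\mu(t-s)/2-C/\eta$. This proves (2).

Apply (2) with $R=L$ to all pairs of actions of $i$. After removing $O(1)$ intervals of length $O(L)$, we are left with $O(1)$ intervals on which $i$ is decided. Its leader is constant on each of them, because by (4.3) a score difference cannot move by $2L$ in one round. On each such interval, all leaders are constant and the sum of all the $\chi_{j,t}$ is $O(1/\eta)$. The argument for (2) therefore applies to every other player. This proves (3). ∎

*Proof of Theorem 3.5.* We run $Y$ and $Y'$ using Lemma 4.4 with a control $\delta_t$ determined by the joint past. Write $\xi_t=X'_t-X_t-\mathbb E_t(X'_t-X_t)$. By the chain rule and convexity of relative entropy,
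$$\mathrm{KL}(\mathrm{Law}(Y')\,\|\,\mathbb P_{T,y})\le C\,\mathbb E\sum_t\sum_{i,k}p_{i,t}(Y'_t)(k)\,\delta_{i,t}(k)^2.\tag{4.4}$$
We set $\delta_t=0$ for $t\ge2T$, which gives point (2). The control has two phases. The first uses feedback to create an ordered gap of size $g_0/2$. The second enlarges this gap.

Let $h_{i,t}(k)$ be $k$ minus the leader of $i$ in $Y_t$. Then $Dh_t=1$, and $h_t$ vanishes at the leaders.

**Step 1** (A reference gap). Put $\theta_t=2g_0/H$ if all players are decided in $Y_t$, and $\theta_t=0$ otherwise. For $T\le t<T+H$, define
$$G_T=h_T,\qquad G_{t+1}=G_t+F_t(Y_t+G_t)-F_t(Y_t)+\theta_th_t.$$
By Lemma 4.1, every coordinate of $DG_t$ is nondecreasing. Let $g_t\ge1$ be the smallest one. We claim that
$$\|DG_t\|\le C\eta Hg_t.\tag{4.5}$$

Indeed, let $i$ be a player attaining $g_t$, and write $d_j(s)=d(q_{j,s}(Y_s),q_{j,s}(Y_s+G_s))$. Lemma 4.1(1) gives
$$\sum_{s=T}^{t-1}\Big(\theta_s+\sum_{j\ne i}d_j(s)\Big)\le Cg_t.$$
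Hence all coordinates of $DG_s$ belonging to $i$ are at most $Cg_t$ for $s\le t$. Lemma 4.1(2) then gives $\sum_{s<t}d_i(s)\le C\eta Hg_t$. The upper bound in Lemma 4.1(1), applied to every player, proves (4.5).

Next, we show that
$$g_{T+H}\ge g_0\qquad\text{if }Y\text{ is regular}.\tag{4.6}$$
Otherwise, by the choice of $\theta_t$, more than $H/2$ rounds have an undecided player. We can then find $cH/L\ge c\ell^3$ disjoint intervals, each of length at least $1/\eta$, that violate the conclusion of Lemma 4.5(3). On each of them, the hypothesis of that lemma fails for every $i$.

If such an interval starts at $s$, Lemma 4.1 shows that every coordinate of $DG$ gains at least $c\eta g_s\cdot c_0/\eta$ during it. Thus $g_{T+H}\ge(1+c)^{c\ell^3}>g_0$, a contradiction.

**Step 2** (Tracking the reference gap). Let $\lambda$ be a constant multiple of $\eta$, fixed below. Define
$$Z_T=-G_T,\qquad Z_{t+1}=(1-\lambda)Z_t+\xi_t,$$
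$$\delta_t=\theta_th_t+F_t(Y_t+G_t)-F_t(Y'_t)-\lambda Z_t.$$
Use this control until the first time $t_1$ at which $g_t\ge g_0$, or $\|Z_t\|>g_0/4$, or $t=T+H$. By induction and Lemma 4.4(1),
$$DY'_t=D(Y_t+G_t+Z_t)\qquad\text{for }t\le t_1.$$

Put $V_t=\sum_{i,k}p_{i,t}(Y_t)(k)Z_{i,t}(k)^2$, and let $t<t_1$. By (4.2) and (4.5), $\eta\|DG_t\|+\eta\|Z_t\|\le C\rho$. Hence, along the segment from $Y_t+G_t$ to $Y_t+G_t+Z_t$, all probabilities are within a factor $1+O(\rho)$ of those at $Y_t$. Differentiating $q_t$ along this segment gives
$$\|F_t(Y_t+G_t)-F_t(Y'_t)\|\le C\eta\sum_{i,k}p_{i,t}(Y_t)(k)\,|Z_{i,t}(k)|\le C\eta\sqrt{V_t}.$$
In particular, $\|\delta_t\|\le C\rho$, so the control is admissible. When $\theta_t\ne0$, every action other than a leader has probability at most $C\gamma$. Using this and Lemma 4.4(3), we obtain
$$\sum_{i,k}p_{i,t}(Y'_t)(k)\,\delta_{i,t}(k)^2\le C\gamma\theta_t^2+C\eta^2V_t,\qquad\mathbb E_t\xi_{i,t}(k)^2\le\frac{C\rho}{p_{i,t}(Y_t)(k)}.\tag{4.7}$$

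To bound $V_t$, fix $(i,k)$ and let $\omega=p_{i,t+1}(Y_{t+1})(k)/p_{i,t}(Y_t)(k)$. During this phase, $\|Y_t\|\le2T+CH/\gamma\le3T$ surely. Therefore
$$|\log\omega|\le C\eta(1+\|X_t\|)\le C\eta/\gamma=o(1).$$
Since $\mathbb E_t\|X_t\|\le C$, we have $|\omega-1|\le1$ and $\mathbb E_t|\omega-1|\le C_1\eta$, where $C_1$ does not depend on $\lambda$. With $z=Z_{i,t}(k)$ and $\xi=\xi_{i,t}(k)$, it follows that
$$\mathbb E_t\big[\omega((1-\lambda)z+\xi)^2\big]\le(1-\lambda+2C_1\eta)z^2+3\,\mathbb E_t\xi^2.$$

Take $\lambda=(2C_1+1)\eta$. By (4.7), $\mathbb E_tV_{t+1}\le(1-\eta)V_t+C\rho$ for $t<t_1$. Summing, and using $V_T\le C$ and $\rho H\ge1$, gives
$$\mathbb EV_{t_1}+\eta\,\mathbb E\sum_{t=T}^{t_1-1}V_t\le C\rho H.$$
The contribution of this phase to (4.4) is thus at most $C\gamma g_0^2/H+C\eta\rho H\le C$. Moreover,
$$\mathbb P(\|Z_{t_1}\|>g_0/4)\le\frac{C\rho H}{\gamma g_0^2}=C\rho=o(1).$$
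Combine this with (4.6), and note that $\|DG_{t_1}\|\le C\rho/\eta+C$. With probability $1-o(1)$,
$$g_0/2\le D(Y'_{t_1}-Y_{t_1})\le1/\eta.\tag{4.8}$$
If (4.8) fails, use no further control.

**Step 3** (The second phase). Call a round $t\in[t_1,2T)$ *matched* if all players are decided in both $Y_t$ and $Y'_t$, with the same leaders. Let $\theta=K_1/\sqrt{\gamma T}$, where $K_1\ge1$ will be chosen in terms of $K_0$. Set $\delta_t=\theta h_t$ in matched rounds, and $\delta_t=0$ otherwise.

This phase contributes at most $CT\gamma\theta^2=CK_1^2$ to (4.4). This proves point (1). By (4.1), the trajectory $Y'$ is also regular with probability $1-o(1)$, which gives the norm bounds in point (3).

Let $N_t$ count the unmatched rounds in $[t_1,t)$, and let $\Theta_t$ be $\theta$ times the number of matched ones. Put
$$S_t=\sum_{s=t_1}^{t-1}\xi_s,\qquad Q_t=L+N_t+\Theta_t.$$
In a matched round, the action probabilities in the two processes have ratio $1+O(T^{-2}/\gamma)=1+O(\theta)$. By Lemma 4.4(3), each coordinate of $S_t$ has predictable variation at most $CQ_t/\gamma$.

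The process $Q_t$ is predictable, nondecreasing and at most $2T$. For each power of two $v\in[1,4T]$, Doob's inequality gives
$$\mathbb P\Big(\max_{t:\,Q_t\le v}\|S_t\|^2>\frac{\ell^2v}{2\gamma}\Big)\le\frac C{\ell^2}.$$
There are $O(\ell)$ such values. Hence, with probability $1-o(1)$,
$$\|S_t\|^2\le\ell^2Q_t/\gamma\qquad\text{for all }t\in[t_1,2T].\tag{4.9}$$
From now on, assume (4.8), (4.9) and regularity of both trajectories.

**Step 4** (Preservation of order). Now write $d_j(s)=d(q_{j,s}(Y_s),q_{j,s}(Y'_s))$, and set
$$B_i(t)=g_0+\Theta_t+\sum_{s=t_1}^{t-1}\sum_{j\ne i}d_j(s).$$
If $D(Y'_s-Y_s)\ge0$ for $t_1\le s<t$, then Lemma 4.1 and (4.8) give
$$2c_2B_i(t)\le D(Y'_t-Y_t-S_t)_{i,k}\le1/\eta+C_2B_i(t),\tag{4.10}$$
with constants independent of $K_1$. We prove by induction on $t$ that, for all $i$ and $k$,
$$c_2B_i(t)\le D(Y'_t-Y_t)_{i,k}\le1/\eta+(C_2+c_2)B_i(t).\tag{4.11}$$

This holds at $t_1$. Suppose that it holds before $t$, fix $i$, and write $B=B_i(t)$. By Lemma 4.1(2),
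$$d_j(s)\ge c\eta g_0\big(\chi_{j,s}(Y_s)+\chi_{j,s}(Y'_s)\big)\qquad\text{for }t_1\le s<t.$$
Partition $[t_1,t)$ greedily into at most $CB/g_0$ intervals $I$ satisfying $\sum_{s\in I}\sum_{j\ne i}d_j(s)\le c_3g_0$. For a sufficiently small constant $c_3\le1$, each interval satisfies
$$\sum_{s\in I}\sum_{j\ne i}\big(\chi_{j,s}(Y_s)+\chi_{j,s}(Y'_s)\big)\le c_0/\eta.$$

We claim that each $I$ contains at most $C(L+B)$ unmatched rounds. This is clear if $|I|<1/\eta$. Otherwise Lemma 4.5 applies to both trajectories, and we count the three ways in which a round can be unmatched.

- *Some player is undecided.* By Lemma 4.5(3), there are at most $CL$ such rounds.
- *A player $j\ne i$ has different leaders in the two processes.* These leaders are constant on $I$. If they differed, then $d_j(s)\ge1-\chi_{j,s}(Y_s)-\chi_{j,s}(Y'_s)$ throughout $I$. Summing would give $c_3g_0\ge1/(2\eta)$, contrary to (4.2).
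- *Player $i$ has different leaders $k$ and $l$.* Then $|Y_{i,s}(k)-Y_{i,s}(l)|\le C(L+B)$ by (4.11). By Lemma 4.5(2), there are at most $C(L+B)$ such rounds.

The claim follows. Since $g_0\le B$ and $\Theta_t\le B$, we conclude that
$$Q_t\le CB(L+B)/g_0.\tag{4.12}$$
By (4.9) and (4.2),
$$\|S_t\|^2\le CB^2\ell^2\Big(\frac L{\gamma g_0^2}+\frac1{\gamma g_0}\Big)\le\frac{CB^2}\ell.$$
For large $T$, this gives $\|DS_t\|\le c_2B$. Thus (4.10) implies (4.11), and the induction is complete.

**Step 5** (The final gap). The second phase has at least $2T/3$ rounds. If at least $T/3$ of them are matched, then $B_i(2T)\ge(K_1/3)\sqrt{T/\gamma}$ for all $i$. Otherwise $N_{2T}\ge T/3$, and (4.12) gives
$$B_i(2T)\ge c\min\Big\{\frac{Tg_0}L,\sqrt{Tg_0}\Big\}=c\sqrt{\frac T\gamma}\,\min\Big\{\frac{\sqrt{TH}}L,\sqrt{\gamma g_0}\Big\}.$$
The last minimum tends to infinity. With $K_1=\max\{1,3K_0/c_2\}$, point (3) follows from (4.11) in both cases. ∎

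### 4.4. Proof of Theorem 3.4

This argument is deterministic. We compare $w'$ with all time shifts of $w$ of size at most $\sigma$. Since $(w,x)$ does not lock, the compared paths must regularly play different actions. This restores a gap proportional to $\sigma$, which allows $\sigma$ to be increased.

Take $W,\sigma_0$ from Lemma 4.2, and put
$$\kappa=\mu e^{-W}/8,\qquad\sigma_1=16e^W\varepsilon/\kappa,\qquad\bar\gamma=\gamma_{e^{\tau_0}}.$$
We require $\sigma_1\le\sigma_0$ and $2m\bar\gamma\le\kappa e^{-W}/4$. Both paths have norm at most $3$ at all times, so $Dw$ and $Dw'$ are $8$-Lipschitz.

Let $g(\tau,s)$ be the smallest coordinate of $Dw'(\tau)-Dw(\tau+s)$. Call a pair $(\sigma,\tau_1)$ *admissible* if
$$\sigma_1\le\sigma\le\sigma_0,\qquad\tau_1\ge\tau_0+\sigma,\qquad g(\tau_1,s)\ge\kappa\sigma/2\quad\text{for }|s|\le\sigma.$$
Fix such a pair. Let $\tau_2>\tau_1$ be the first time at which $\min_{|s|\le\sigma}g(\tau,s)\le2\varepsilon$, with $\tau_2=\infty$ if there is none.

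**Step 1** (Ordered actions). Let $\tau\in[\tau_1,\tau_2)$ and $|s|\le\sigma$. For every $j$,
$$\min\operatorname{supp}x'_j(\tau)\ge\max\operatorname{supp}x_j(\tau+s).\tag{4.13}$$
Indeed, suppose that $k'<k$ belong to these respective supports. Then
$$w'_j(\tau)(k)-w'_j(\tau)(k')>w_j(\tau+s)(k)-w_j(\tau+s)(k')+2\varepsilon\ge\varepsilon,$$
which contradicts Definition 3.3.

Fix $s$ and a coordinate $(i,k)$. Write $f(\tau)=(Dw'(\tau)-Dw(\tau+s))_{i,k}$ and $d_j(\tau)=d(x'_j(\tau),x_j(\tau+s))$. Assumption 2.3 gives $|\gamma_{e^\tau}-\gamma_{e^{\tau+s}}|\le\bar\gamma\sigma$. Hence, by Lemma 4.1(1),
$$\dot f\ge-f+\frac\mu2\max_{j\ne i}d_j-2m\bar\gamma\sigma\qquad\text{a.e. on }[\tau_1,\tau_2).\tag{4.14}$$

**Step 2** (Disagreement in every window). Let $J\subset[\tau_1,\tau_2)$ be an interval of length $W$. We claim that
$$\int_Jd_j(\tau)\,d\tau\ge\sigma/2\qquad\text{for some }j\ne i.\tag{4.15}$$
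Suppose not, and first let $s\ge0$. Fix $j\ne i$, and suppose that $x_j(r+s)$ gives positive mass to $\{l,\dots,n_j\}$ for some $r\in J$. For $\tau\in J\cap[r,r+\sigma]$, the shift $r+s-\tau$ lies in $[-\sigma,\sigma]$. By (4.13), $x'_j(\tau)$ is supported on $\{l,\dots,n_j\}$.

If $r+\sigma\in J$, then $x_j(r'+s)$ must also give positive mass to this set for some $r'\in[r+\sigma/2,r+\sigma]$. Otherwise $d_j=1$ on that interval, and (4.15) would hold. Repeating the argument, we find that $x'_j(\tau)$ is supported on $\{l,\dots,n_j\}$ for every $\tau\in J$ with $\tau\ge r$.

Define the nondecreasing function
$$b_j(\tau)=\max_{r\in J,\ r\le\tau}\ \max\operatorname{supp}x_j(r+s).$$
We have shown that $x'_j(\tau)$ is supported on actions at least $b_j(\tau)$. By definition, $x_j(\tau+s)$ is supported on actions at most $b_j(\tau)$. Therefore
$$1-x_j(\tau+s)(b_j(\tau))\le d_j(\tau).$$
Lemma 4.2(2), applied on $J+s$, now shows that $(w,x)$ locks. This is a contradiction.

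If $s<0$, the same argument runs backward in time. It uses the intervals $[r-\sigma,r]$ and the nonincreasing function obtained by maximizing over $r\ge\tau$. This proves (4.15).

**Step 3** (Restoring the gap). We integrate (4.14) up to a time $\tau\le\tau_2$. If $\tau\le\tau_1+W$, then
$$f(\tau)\ge e^{-W}\kappa\sigma/2-2m\bar\gamma\sigma\ge e^{-W}\kappa\sigma/4\ge4\varepsilon.$$
If $\tau\ge\tau_1+W$, we use $f(\tau-W)\ge0$ and apply (4.15) to $[\tau-W,\tau)$. This gives
$$f(\tau)\ge e^{-W}\mu\sigma/4-2m\bar\gamma\sigma\ge\kappa\sigma\ge4\varepsilon.$$
These bounds are uniform in $s$ and $(i,k)$. By continuity, $\tau_2=\infty$, and
$$g(\tau,s)\ge\kappa\sigma\qquad\text{for all }\tau\ge\tau_1+W\text{ and }|s|\le\sigma.\tag{4.16}$$

**Step 4** (Increasing the shift). Let $\sigma'=\min\{\sigma_0,(1+\kappa/32)\sigma\}$. By (4.16) and the Lipschitz bound, for $|s|\le\sigma'$,
$$g(\tau_1+W,s)\ge\kappa\sigma-8(\sigma'-\sigma)\ge3\kappa\sigma/4\ge\kappa\sigma'/2.$$
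Thus $(\sigma',\tau_1+W)$ is admissible.

Finally, take $K=400e^W/\kappa$, so that $K\varepsilon=25\sigma_1$. For $|s|\le\sigma_1$, the Lipschitz bound gives $g(\tau_0+\sigma_1,s)\ge K\varepsilon-24\sigma_1=\sigma_1$. Hence $(\sigma_1,\tau_0+\sigma_1)$ is admissible. After finitely many increases, we reach $\sigma=\sigma_0$. Then (4.16) with $s=0$ proves the theorem with $c_*=\kappa\sigma_0$. ∎

## 5. Conclusions and Future Work

In strictly supermodular games without ties, independent Exp3 learners converge almost surely, and their possible limits are exactly the pure NEs. Neither a potential function nor uniqueness of the NE is needed. Complementarity makes all other long-run behavior unstable, and the algorithm's own sampling is enough to escape it.

Three questions are not settled here.

1. Our exploration rate exceeds the classical tuning $\gamma_t\asymp\eta_t$ by at least a polylogarithmic factor. The coupling uses this separation of scales, and we do not know whether it is necessary.
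2. Strict complementarity between every pair of players is used to restore every coordinate of the gap. Weakly supermodular games, including games on sparse networks, require a further argument.
3. Corollary 3.2 applies after a finite random time. We have not bounded this time or determined the probability of selecting each NE.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. E., 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.
- Benaïm, M., Faure, M., 2012. Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability* 22.
- Berestycki, H., Nirenberg, L., 1991. On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática* 22.
- Berger, U., 2008. Learning in games with strategic complementarities revisited. *Journal of Economic Theory* 143.
- Berger, U., 2009. The convergence of fictitious play in games with strategic complementarities: A comment. MPRA Paper 20241.
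- Bichler, M., Durmann, J., Oberlechner, M., 2024. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.
- Bravo, M., Leslie, D., Mertikopoulos, P., 2018. Bandit learning in concave N-person games. *NeurIPS*.
- Giannou, A., Vlatakis-Gkaragkounis, E.-V., Mertikopoulos, P., 2021. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*.
- Hairer, M., 2002. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probability Theory and Related Fields* 124.
- Héliou, A., Cohen, J., Mertikopoulos, P., 2017. Learning with bandit feedback in potential games. *NeurIPS*.
- Hirsch, M. W., 1988. Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik* 383.
- Hofbauer, J., Sandholm, W. H., 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70.
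- Krishna, V., 1992. Learning in games with strategic complementarities. Harvard Business School Working Paper 92-073.
- Marden, J. R., Young, H. P., Arslan, G., Shamma, J. S., 2009. Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization* 48.
- Milgrom, P., Roberts, J., 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.
- Milgrom, P., Roberts, J., 1991. Adaptive and sophisticated learning in normal form games. *Games and Economic Behavior* 3.
- Pemantle, R., 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
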